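# Learning to Sell Many Items to an Additive Buyer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive buyer with independent values for $m$ items is the basic model of multi-item revenue maximization. Polynomially many samples are known to suffice for learning a mechanism within $\epsilon$ of optimal, but the dependence on $m$ has remained open. We prove that $\tilde\Omega(m^{3/2}/\epsilon^2)$ samples are necessary for $1\le\epsilon\le\sqrt m/\ln^3 m$. We match this bound against all mechanisms with monotone payments, on every product distribution. We also match it against all mechanisms when no value is much rarer than $1/\sqrt m$. With neither restriction, $\tilde O(m^2/\epsilon^3)$ samples suffice for $\epsilon\gtrsim\log m$, which is tight at the top of the range. The upper bounds come from a resampling step whose cost scales with the gap between value and revenue, rather than with the revenue.

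## 1 Introduction

A seller with a large catalogue must decide which bundles and lotteries to offer, and at what prices. The right menu depends on the distribution of the buyer's values, and the seller knows this distribution only through past observations. We ask how many observations are needed when there are $m$ items, the values are independent and lie in $[0,1]$, and the seller is willing to lose $\epsilon$ in expected revenue.

Two answers suggest themselves. Estimating the mean value of the whole catalogue to accuracy $\epsilon$ takes $m/\epsilon^2$ samples, because errors on different items cancel. Pricing each item to accuracy $\epsilon/m$ takes $m^2/\epsilon^2$ samples, because pricing mistakes add up. It is hard to decide between them, since optimal mechanisms have no usable description and their revenue is discontinuous in the values.

In this work we study the part of the buyer's value that the seller fails to collect. Revenue can be of order $m$, but this gap is only $\tilde O(\sqrt m)$ at the optimum. We show that a relative error $\eta$ in all marginals at once can be repaired by increasing the gap by a factor $1+O(\eta)$. Values of constant probability are therefore cheap to learn. Values of probability about $1/\sqrt m$ are not, and they lead to the exponent $3/2$.

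### 1.1 Related Work

For single-item auctions, the line of work begun by Cole and Roughgarden [2014] led to nearly tight bounds that are linear in the number of bidders [Guo et al., 2019]. With many items, correlated values require exponentially many samples [Dughmi et al., 2014]. Independent values allow constant-factor approximations to be learned from polynomially many [Morgenstern and Roughgarden, 2016; Cai and Daskalakis, 2017].

The closest work is that of Gonczarowski and Weinberg [2018], who proved that polynomially many samples give additive error $\epsilon$. Guo et al. [2021] state the bound $\tilde O(m^4/\epsilon^4)$ for our model. They also show that $\tilde O(m/\epsilon^2)$ samples suffice for every strongly monotone problem with objective in $[0,1]$. After rescaling, this gives $\tilde O(m^3/\epsilon^2)$ against mechanisms whose payments are nondecreasing in the values. These include bundling, item pricing, two-part tariffs and symmetric deterministic menus, although the optimal mechanism is not always among them [Hart and Reny, 2015; Ben Moshe et al., 2022]. We know of no earlier lower bound for an additive buyer that is superlinear in $m$.

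Several of our tools have precedents. That bundling collects almost all of the value of many independent items goes back to Armstrong [1999] and Bakos and Brynjolfsson [1999]. Reports are replaced by random surrogates in Hartline and Lucier [2010] and Babaioff et al. [2015], and Brustle et al. [2020] learn auctions by making them robust. Guo et al. [2019] combine shifted empirical distributions with monotonicity. Discounting prices to absorb small changes in values is an idea attributed to Nisan [Balcan et al., 2008; Hart and Nisan, 2025]. Our lower bound uses a flow on the incentive constraints, as in Cai et al. [2016], and the threshold structure of optimal mechanisms for two-valued items [Daskalakis et al., 2014].

**Our results.** We show that $\tilde\Omega(m^{3/2}/\epsilon^2)$ samples are necessary (Theorem 2). Thus the linear dependence familiar from single-item auctions fails for an additive buyer. The bound is tight against monotone mechanisms (Theorem 3), and against all mechanisms when no value is very rare (Theorem 1).

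For arbitrary mechanisms and arbitrary product distributions we prove an upper bound of $\tilde O(m^2/\epsilon^3)$ (Theorem 4). This leaves a factor $\sqrt m/\epsilon$ open in that case. All of our results concern the number of samples, not running time.

## 2 Setup

The buyer's values $v\in[0,1]^m$, with $m\ge2$, are drawn from $D=\mu_1\times\dots\times\mu_m$. A *mechanism* $M$ consists of a Borel allocation rule $q\colon[0,1]^m\to[0,1]^m$ and a utility function $u\colon[0,1]^m\to[0,\infty)$ such that
$$u(v')\ge u(v)+\langle q(v),v'-v\rangle\qquad\text{for all }v,v'. \tag{1}$$
The payment is $p(v)=\langle q(v),v\rangle-u(v)$, and (1) is exact incentive compatibility.

By (1), $u$ is nondecreasing. Subtracting $u(0)$ from $u$ therefore gives a mechanism with payments at least as high. We always do so, and then $u$ and $p$ take values in $[0,m]$. We call $M$ *monotone* if $p$ is nondecreasing in every coordinate.

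Using the term of Muñoz Medina and Vassilvitskii [2017], we call the difference between expected value and expected revenue the *separation*:
$$S(M,D)=\mathbb E\Big[\sum_jv_j-p(v)\Big]=\mathbb E\Big[u(v)+\sum_jv_j\big(1-q_j(v)\big)\Big]. \tag{2}$$
Let $S^*(D)$ be its infimum over all mechanisms, and $S^\uparrow(D)$ its infimum over monotone ones.

A learner receives independent samples from $D$ and outputs a mechanism $M$, possibly at random. It has *error $\epsilon$ against all mechanisms* if $\mathbb E\,S(M,D)\le S^*(D)+\epsilon$. It has *error $\epsilon$ against monotone mechanisms* if the same holds with $S^\uparrow(D)$. In both cases the output may be any mechanism. Since the expected value does not depend on $M$, these are the usual additive revenue guarantees.

**Lemma 1.** *For every product distribution, $S^*(D)\le S^\uparrow(D)\le B_m:=\sqrt{m\ln m}+1$.*

*Proof.* Sell all items together at price $\max\{0,\mathbb E\sum_jv_j-\sqrt{m\ln m}\}$. By Hoeffding's inequality the buyer declines with probability at most $m^{-2}$. ∎

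We therefore assume $0<\epsilon\le\sqrt m$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\ell$ for a large constant multiple of $\ln(m/\min\{\epsilon,1\})$, and a tilde hides powers of $\ell$. The sample sizes $n$ in our upper bounds all satisfy $\ln(mn)\le\ell$.

### 2.1 Generalization Error

Given $n$ samples, let $\hat\mu_j$ be the empirical distribution of item $j$, and let $\hat D=\hat\mu_1\times\dots\times\hat\mu_m$. The factors are independent and unbiased, so $\mathbb E\,S(M,\hat D)=S(M,D)$ for every fixed $M$. Hence
$$\mathbb E\,S^*(\hat D)\le S^*(D),\qquad \mathbb E\,S^\uparrow(\hat D)\le S^\uparrow(D). \tag{3}$$
It is therefore enough to turn a mechanism that does well on $\hat D$ into one that does almost as well on $D$. We use a second sample of size $n$ for this purpose.

## 3 Warmup

We begin with the transformation behind all of our upper bounds. It ignores each reported value with probability $\eta$, and then scales up the mechanism to restore the lost allocation.

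Fix $0<\eta\le1/2$ and distributions $\alpha_j,\beta_j$ on $[0,1]$. Independently for each item, draw a replacement $R_j\sim\alpha_j$ and a floor $\xi_j\sim\beta_j$, and declare the item *kept* with probability $1-\eta$. Set
$$\phi_j(x)=\begin{cases}\max\{x,\xi_j\}&\text{if }j\text{ is kept},\\ \max\{R_j,\xi_j\}&\text{otherwise},\end{cases}\qquad a_j(x)=\mathbf 1\{j\text{ is kept and }x\ge\xi_j\}.$$
Write $\phi(v)=(\phi_j(v_j))_j$. The *resampled* version $M'$ of $M$ is
$$u'(v)=\frac{\mathbb E\,u(\phi(v))}{1-\eta},\qquad q_j'(v)=\frac{\mathbb E\big[a_j(v_j)\,q_j(\phi(v))\big]}{1-\eta}.$$

**Lemma 2.** *$M'$ is a mechanism. If $v\sim D$ and $\nu_j$ is the law of $\phi_j(v_j)$, then*
$$(1-\eta)\,S(M',D)\le S(M,\nu_1\times\dots\times\nu_m)+\sum_j\Pr(j\text{ is kept},\ v_j<\xi_j).$$

*Proof.* Since $\mathbb E\,a_j\le1-\eta$, we have $q_j'\in[0,1]$. Each $\phi_j$ is convex with subgradient $a_j$, and $q\ge0$. Thus (1) gives
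$$u(\phi(v'))\ge u(\phi(v))+\sum_jq_j(\phi(v))\,a_j(v_j)\,(v_j'-v_j).$$
Taking expectations proves (1) for $M'$. Next,
$$(1-\eta)\big(1-q_j'(v)\big)=\mathbb E\Big[\mathbf 1\{j\text{ is kept},\ v_j<\xi_j\}+a_j(v_j)\big(1-q_j(\phi(v))\big)\Big].$$
Multiply by $v_j\le1$, use $v_ja_j(v_j)\le\phi_j(v_j)$, and substitute into (2). ∎

We will compute $M$ and the $\beta_j$ from the first sample. The distribution $\alpha_j$ will also use coordinate $j$ of the second sample. Given the first sample, the $\nu_j$ are then independent. Averaging Lemma 2 over the second sample therefore replaces $\nu_1\times\dots\times\nu_m$ by the product $\bar\nu$ of the conditional means $\bar\nu_j$.

From now on we set
$$\eta=\frac{\epsilon}{8B_m}.$$
Since $(1-\eta)^{-1}\le1+2\eta$, dividing a separation of at most $B_m$ by $1-\eta$ increases it by at most $\epsilon/4$.

**Theorem 1.** *Suppose every $\mu_j$ is supported on finitely many values, each of probability at least $\rho$, where $\rho$ is known. Then $\tilde O(m/(\rho\epsilon^2))$ samples suffice for error $\epsilon$ against all mechanisms.*

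*Proof.* Take two samples of size $n=\lceil C\ell/(\rho\eta^2)\rceil$, with marginals $\hat\mu_j$ and $\hat\mu_j'$. Let $M$ be optimal for $\hat D$. Resample it with $\xi_j=0$ and
$$\alpha_j=\big(\hat\mu_j-(1-\eta)\hat\mu_j'\big)/\eta,$$
using the point mass at $0$ instead if this measure is not nonnegative.

Call an empirical marginal good if it estimates every atom within a factor $1\pm\eta/2$. There are at most $1/\rho\le n$ atoms, so by Chernoff's bound a marginal is good with probability at least $1-(mn)^{-3}$. If $\hat\mu_j$ and $\hat\mu_j'$ are both good, the displayed measure is nonnegative.

Suppose all $\hat\mu_j$ are good. Because $\hat\mu'_j$ is unbiased, $\bar\nu_j=(1-\eta)\mu_j+\eta\,\mathbb E\alpha_j$ is within $2(mn)^{-3}$ of $\hat\mu_j$ in total variation. The integrand in (2) lies in $[0,m]$, so these errors, and the event that some $\hat\mu_j$ is not good, cost $O(1/n)$. Lemma 2, (3) and Lemma 1 now give
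$$\mathbb E\,S(M',D)\le(1+2\eta)S^*(D)+O(1/n)\le S^*(D)+\epsilon.\qquad∎$$

## 4 Results Overview

Theorem 1 gets weaker as values get rarer. Our main theorem shows that at $\rho\approx1/\sqrt m$ it cannot be improved.

**Theorem 2.** *Let $m$ be sufficiently large and $1\le\epsilon\le\sqrt m/\ln^3m$. Every learner with error $\epsilon$ against monotone mechanisms needs*
$$n\ge\frac{c\,m^{3/2}}{\epsilon^2\ln^{9/2}m}$$
*samples. The same bound therefore holds against all mechanisms. It holds even if all values lie in $\{0,\frac13,\frac23,1\}$ and every atom has probability at least $\rho_m=c/\sqrt{m\ln m}$.*

It remains to handle rarer values, including continuous distributions. There we cannot make $\bar\nu_j$ equal to $\hat\mu_j$. We can, however, bring their distribution functions within $\tilde O(1/(\eta n))$ of each other. For a monotone mechanism the total loss is then about $\eta\sqrt m+m/(\eta n)$, whose minimum over $\eta$ is of order $m^{3/4}/\sqrt n$.

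### 4.1 Algorithm Description

Let $b=\lceil C\ell/\eta^2\rceil$ and let $K$ be a positive integer. Set $n=Kb$ and $\kappa=4\eta/K$. Write $\hat F_j$ for the distribution function of $\hat\mu_j$. Ties between observed values are broken by independent uniform labels.

**Algorithm 1.**

1. From a first sample of size $n$, compute a mechanism $M$ as specified below.
2. For each item $j$, sort its $n$ values and cut the line immediately after those of rank $b,2b,\dots,(K-1)b$. This gives $K$ cells. Let $z_k$ be the value of rank $kb$.
3. Draw a second sample of size $n$, and let $n_k$ count its values for item $j$ in cell $k$. Let $\alpha_j$ put mass $(b-(1-\eta)n_k)/(\eta n)$ on $z_k$. If some mass is negative, use the point mass at $0$ instead.
4. Let $\beta_j$ have distribution function $\hat F_j/\min\{1,\hat F_j+\kappa\}$.
5. Return the resampled mechanism $M'$.

Against monotone mechanisms, $M$ is a monotone mechanism with $S(M,\hat D)\le S^\uparrow(\hat D)+1/n$. Against all mechanisms, it is the empirical optimum with the discounts of Lemma 4.

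**Theorem 3.** *For every product distribution, $\tilde O(m^{3/2}/\epsilon^2)$ samples suffice for error $\epsilon$ against monotone mechanisms.*

**Theorem 4.** *For every product distribution and $\epsilon\ge C\ln m$, $\tilde O(m^2/\epsilon^3)$ samples suffice for error $\epsilon$ against all mechanisms.*

Combining the four theorems gives three tight bounds.

**Corollary 1.** *For $1\le\epsilon\le\sqrt m/\ln^3m$, the sample complexity is $\tilde\Theta(m^{3/2}/\epsilon^2)$ in each of the following settings:*

- *against monotone mechanisms, over all product distributions;*
- *against all mechanisms, over finitely supported marginals whose atoms have probability at least $\rho_m$.*

*For $\epsilon=\sqrt m/\ln^am$ with any fixed $a\ge3$, it is $\tilde\Theta(\sqrt m)$ against all mechanisms and over all product distributions.*

## 5 Bounding Separation

We first describe the distribution that Algorithm 1 presents to $M$. The proof is deferred to Appendix A.

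**Lemma 3.** *Fix an item $j$. With probability at least $1-(mn)^{-3}$ over the first sample, the distribution function $\bar F_j$ of $\bar\nu_j$ and the floor $\xi_j$ satisfy*
$$\hat F_j-2\kappa\le\bar F_j\le\hat F_j,\qquad \Pr(j\text{ is kept},\ v_j<\xi_j)\le2\kappa\ell.$$

Let $\mathcal G$ be the event that this holds for every item. Since separation never exceeds $m$, Lemma 2 gives
$$\mathbb E\,S(M',D)\le(1+2\eta)\Big(\mathbb E\big[S(M,\bar\nu)\mathbf 1_{\mathcal G}\big]+2m\kappa\ell\Big)+\frac1n. \tag{4}$$

### 5.1 Monotone Mechanisms

*Proof of Theorem 3.* On $\mathcal G$, each $\bar\nu_j$ stochastically dominates $\hat\mu_j$, and its mean is larger by at most $2\kappa$. Since $M$ is monotone, it earns at least as much on $\bar\nu$ as on $\hat D$. Hence
$$S(M,\bar\nu)\le S^\uparrow(\hat D)+1/n+2m\kappa.$$
By (3) and (4), the error is at most $\epsilon/4+O(m\kappa\ell+1/n)$. This is at most $\epsilon$ for $K=\lceil C\ell m/B_m\rceil$. We then have $K=\tilde O(\sqrt m)$ and $b=\tilde O(m/\epsilon^2)$. ∎

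### 5.2 Arbitrary Mechanisms

Without monotonicity, a slightly higher value may send the buyer to a much cheaper option. A proportional discount prevents this, but its cost scales with the revenue. We use a logarithmic discount instead. The proof is in Appendix B.

**Lemma 4.** *For every finitely supported product distribution $\hat D$ and every $t\ge1$, there is a mechanism $M$ with the following property. Let $\Delta\le t$, and let $\nu$ be a product distribution whose marginal distribution functions are uniformly within $\Delta/m$ of those of $\hat D$. Then*
$$S(M,\nu)\le S^*(\hat D)+O\big(t\ln m+\Delta B_m/t\big).$$

*Proof of Theorem 4.* For a small constant $c$, use Lemma 4 with $t=c\epsilon/\ln m\ge1$, and take $K=\lceil m/(ct)\rceil$. On $\mathcal G$ the lemma applies to $\bar\nu$ with
$$\Delta=2m\kappa\le c\,\epsilon t/B_m\le t.$$
Here $\ell=O(\ln m)$, so (3) and (4) bound the error by $\epsilon/4+O(c\epsilon+1/n)\le\epsilon$. The sample size is $2Kb=\tilde O(m/\epsilon)\cdot\tilde O(m/\epsilon^2)$. ∎

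## 6 Lower Bound

In this section we prove Theorem 2. For convenience we use $2m$ items with values in $\{0,1,2,3\}$. Dividing values by $3$, and adding a worthless item if the number of items is odd, changes only constants.

There are $m$ *base* items and $m$ *test* items. Each test item has two rare values. The seller can shift allocation from one to the other at almost no cost, and the profitable direction depends on a hidden sign. To show that no other mechanism avoids this choice, we account for the separation up to an additive constant.

### 6.1 Construction

Base items are uniform on $\{2,3\}$. Let $H$ count those with value $3$. For $0\le k<m$ and $\lambda\ge0$, define
$$T_k=\Pr(H>k),\qquad c_k=2(m-k)\Pr(H=k),\qquad \Phi(\lambda)=\sum_{k=0}^{m-1}\min\{\lambda T_k,c_k\}.$$
Let $L=\sqrt{m/\ln m}$. The next lemma, proved in Appendix C, solves the problem on the base items when the buyer's utility is given weight $\lambda$.

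**Lemma 5.** *(i) If $\lambda\ge0$, $u\ge0$, and $(q,u)$ satisfies (1) on $\{2,3\}^m$, then*
$$\mathbb E\Big[\lambda u+\sum_iv_i(1-q_i)\Big]\ge\Phi(\lambda).$$
*(ii) For large $m$ there is a concave function $\tau\colon\mathbb R\to\mathbb R$ with slopes in $[-CL,-cL]$ such that, whenever $|y|,|z|\le1/2$, we have $0\le\tau(y)\le m/2$ and*
$$(1-z)\,\mathbb E\big(H-\tau(y)\big)_++\sum_{k<\tau(y)}c_k\le\Phi(1-z)+3+CL(y-z)^2.$$

For the test items, set
$$\theta=\frac1{12\sqrt{m\ln m}},\qquad\pi=\frac1{4+3\theta/2},\qquad w=3\theta\pi,$$
and fix $0<\delta\le w/2$. Given $\sigma\in\{-1,1\}^m$, test item $j$ has the distribution below. The table also defines two functions that we will need.

| value | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| probability | $3\pi-w-\sigma_j\delta$ | $w+\sigma_j\delta$ | $w/2$ | $\pi$ |
| $s$ | $-\theta$ | $-\theta$ | $0$ | $3\theta$ |
| $f_j$ | $0$ | $0$ | $1+\sigma_j$ | $4$ |

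Call the resulting product distribution $D_\sigma$. All its marginal atoms have probability at least $w/2$. Summing over test items, let
$$Z=\sum_js(v_j),\qquad Y=\theta\sum_j\big(f_j(v_j)-\mathbb Ef_j\big).$$
Both have mean zero, and the law of $Z$ does not depend on $\sigma$. Also $Y-Z=\theta\sum_j\sigma_j(\mathbf 1\{v_j=2\}-w/2)$. Hoeffding's inequality and independence give
$$\Pr(|Z|>\tfrac12)\le m^{-3},\qquad\Pr(|Y|>\tfrac12)\le m^{-3},\qquad\mathbb E(Y-Z)^2\le\theta^2mw. \tag{5}$$
Finally, define a number that does not depend on $\sigma$:
$$V=2mw+\mathbb E\big[\Phi(1-Z)\,\mathbf 1\{|Z|\le\tfrac12\}\big].$$

### 6.2 A Bound for Every Mechanism

For a mechanism $M$ and a test item $j$, write $\bar u_j(k)=\mathbb E[u\mid v_j=k]$ and $\bar q_j(k)=\mathbb E[q_j\mid v_j=k]$, with expectations under $D_\sigma$.

**Lemma 6.** *For every $M$ and $\sigma$,*
$$S(M,D_\sigma)\ge V+\delta\sum_j\sigma_j\big(1-\bar q_j(1)\big)-O(1).$$

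*Proof.* By (1) and independence, $\bar u_j(k+1)-\bar u_j(k)\ge\bar q_j(k)\ge0$. Hence the quantity
$$e_j=3\pi\big(1-\bar q_j(3)\big)+\theta\Pr(v_j=0)\big(\bar u_j(1)-\bar u_j(0)\big)+w\sum_{k=1}^2\big(\bar u_j(k+1)-\bar u_j(k)-\bar q_j(k)\big)$$
is nonnegative. Since $\theta\Pr(v_j\le1)=w$, the table gives
$$\mathbb E[s(v_j)u]=w\big(\bar u_j(3)-\bar u_j(1)\big)+\theta\Pr(v_j=0)\big(\bar u_j(1)-\bar u_j(0)\big).$$
It follows that
$$\mathbb E[v_j(1-q_j)]=2w+\delta\sigma_j\big(1-\bar q_j(1)\big)-\mathbb E[s(v_j)u]+e_j.$$
Substituting into (2) yields the identity
$$S(M,D_\sigma)=\mathbb E\Big[(1-Z)u+\sum_{i\text{ base}}v_i(1-q_i)\Big]+2mw+\delta\sum_j\sigma_j\big(1-\bar q_j(1)\big)+\sum_je_j. \tag{6}$$
Condition on the test values. When $|Z|\le1/2$, Lemma 5(i) bounds the conditional mean of the bracket below by $\Phi(1-Z)$. The bracket is always $O(m^{3/2})$ in absolute value, so by (5) the remaining event contributes $O(1)$. ∎

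### 6.3 A Mechanism That Knows the Signs

**Lemma 7.** *There is a constant $c_*>0$ such that, for large $m$ and every $\sigma$,*
$$S^\uparrow(D_\sigma)\le V+\delta\sum_j\sigma_j-\frac{c_*\delta}{\ln m}\,\big|\{j:\sigma_j=1\}\big|+O(1).$$

*Proof.* Extend $f_j$ to $[0,3]$ by linear interpolation. It is convex and nondecreasing for either sign. Extend $H$ by $H=\sum_{i\text{ base}}(v_i-2)_+$, and set
$$u=\big(H-\tau(Y)\big)_+.$$
Allocate every item whose value equals $3$. For values below $3$, with primes denoting right derivatives, use
$$q_i=\mathbf 1\{H\ge\tau(Y),\ v_i\ge2\}\quad\text{(base)},\qquad q_j=-\tau'(Y)\,\theta f_j'(v_j)\,\mathbf 1\{H\ge\tau(Y)\}\quad\text{(test)}.$$

We have $q_j\le4CL\theta\le1$ for large $m$. Since $-\tau$ is convex and increasing, the chain rule shows that these formulas give a subgradient of $u$. Raising an allocation to $1$ at the largest possible value preserves (1). Thus $(q,u)$ is a mechanism.

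Every coordinate of $q$ is nondecreasing in $v$. For $v'\ge v$, (1) then gives $p(v')-p(v)\ge\langle q(v')-q(v),v\rangle\ge0$, so the mechanism is monotone. We now bound the terms of (6).

*The bracket.* Condition on test values with $|Y|,|Z|\le1/2$. The conditional mean of the bracket is the left side of Lemma 5(ii) at $y=Y$ and $z=Z$. By (5), and because $L\theta^2mw=O(1)$, the first two terms of (6) sum to at most $V+O(1)$.

*The terms $e_j$.* Here $\bar q_j(3)=1$ and $\bar u_j(1)=\bar u_j(0)$, so only the last part of $e_j$ remains. The function $G(y)=\mathbb E(H-\tau(y))_+$ is convex, with
$$G'(y)=-\tau'(y)\Pr\big(H\ge\tau(y)\big)\in[0,CL].$$
Raising $v_j$ from $k$ to $k+1$ increases $Y$ by $\theta f_j'(k)\le4\theta$. Moreover $\bar q_j(k)=\theta f_j'(k)\,\mathbb E[G'(Y)\mid v_j=k]$. For $k\in\{1,2\}$ we obtain
$$\bar u_j(k+1)-\bar u_j(k)-\bar q_j(k)\le4\theta\,\mathbb E\big[G'(Y+4\theta)-G'(Y)\ \big|\ v_j=k\big].$$

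Given $v_j$, the variable $Y/\theta$ is a constant plus a sum of $m-1$ independent bounded terms, each with variance bounded below. By the Berry–Esseen theorem, $Y$ falls in any interval of length $4\theta$ with conditional probability $O(m^{-1/2})$. Integrating this bound against $dG'$, whose total mass is at most $CL$, shows that the last expectation is $O(L/\sqrt m)$. Hence $\sum_je_j=O(mw\theta L/\sqrt m)=O(1)$.

*The signed term.* If $\sigma_j=-1$ then $\bar q_j(1)=0$. If $\sigma_j=1$ then $\bar q_j(1)=2\theta\,\mathbb E[G'(Y)\mid v_j=1]$. For $|y|\le1/2$ we have $\tau(y)\le m/2$, and so $G'(y)\ge cL/2$. By (5),
$$\Pr\big(|Y|>\tfrac12\ \big|\ v_j=1\big)\le2m^{-3}/w\le\tfrac12.$$
Therefore $\bar q_j(1)\ge c\theta L/2\ge c_*/\ln m$. ∎

*Proof of Theorem 2.* Suppose first that $n\ge1/w$, and choose
$$\delta=\frac{c_*}{6\ln m}\sqrt{\frac wn}.$$
This is at most $w/2$ for large $m$. Draw $\sigma$ uniformly, and let $M$ be the learner's output on $n$ samples from $D_\sigma$.

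Fix all signs except $\sigma_j$. Then $\bar q_j(1)\in[0,1]$ is a function of $M$ alone, because it averages only over the other items. The two possible laws of the sample have Kullback–Leibler divergence at most $16n\delta^2/w$, by the $\chi^2$ bound applied to item $j$. By Pinsker's inequality their total variation distance is at most $3\delta\sqrt{n/w}$. Thus
$$\Big|\mathbb E\big[\sigma_j\big(1-\bar q_j(1)\big)\big]\Big|\le\frac32\,\delta\sqrt{\frac nw}=\frac{c_*}{4\ln m}.$$
Averaging Lemmas 6 and 7 over $\sigma$ and the sample gives
$$\mathbb E\big[S(M,D_\sigma)-S^\uparrow(D_\sigma)\big]\ge\frac{c_*\delta m}{4\ln m}-O(1)\ge\frac{c\,m^{3/4}}{\sqrt n\,\ln^{9/4}m}-O(1). \tag{7}$$
Since $\epsilon\ge1$, error $\epsilon$ forces the claimed bound on $n$.

If $n<1/w$, give the learner extra samples to ignore, and apply (7) with $\lceil1/w\rceil$ samples. Its error is then at least $c\sqrt m/\ln^{5/2}m-O(1)$, which exceeds $\epsilon$ for large $m$. ∎

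## 7 Conclusion

We showed that learning to sell to an additive buyer takes a number of samples superlinear in the number of items. We determined the rate $\tilde\Theta(m^{3/2}/\epsilon^2)$ against monotone mechanisms, and against all mechanisms when no value is very rare. We have not proved that this rate is attainable when both restrictions are dropped, nor that its dependence on $\epsilon$ is tight for $\epsilon<1$. In the proof of Theorem 3, monotonicity is used only to compare $\bar\nu$ with $\hat D$. A version of Lemma 4 with loss $\tilde O(\Delta+1)$ would therefore close the first gap for all $\epsilon$ above a power of $\log m$.

## A Proof of Lemma 3

We drop the index $j$. Let $Q$ be the quantile function of $\mu$. Using the tie-breaking labels, we may write the observations as $Q(U_i)$, where the $U_i$ are independent, uniform on $[0,1]$, and ordered as in the algorithm. The cells become intervals $I_1,\dots,I_K$ partitioning $[0,1]$. Let $N(J)$ count the first-sample points in $J$, so that $N(I_k)=b$.

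*Concentration.* Apply Bernstein's inequality to all intervals with endpoints in $\frac1n\mathbb Z$, and approximate other intervals from inside and outside. With probability at least $1-(mn)^{-3}$, every interval $J$ satisfies
$$\big|N(J)-n|J|\big|\le C\big(\sqrt{n|J|\ell}+\ell\big).$$
Condition on such a first sample. If the constant in $b$ is large enough, every interval $J$ contained in a cell satisfies
$$\Big|\,|J|-\frac{N(J)}n\Big|\le\frac\eta{8K}. \tag{8}$$
In particular $\mathbb En_k\le(1+\eta/8)b$. By Chernoff's bound, all $n_k$ are at most $(1+\eta)b$ except with probability $(mn)^{-3}$. In that case the masses in step 3 are nonnegative.

*Before the floor.* Let $\omega=(1-\eta)\mu+\eta\,\mathbb E\alpha$. Up to total variation error $2(mn)^{-3}$, it is the image under $Q$ of the probability measure
$$\Lambda=(1-\eta)\,\mathrm{Leb}+\sum_k\Big(\frac1K-(1-\eta)|I_k|\Big)\delta_{U_{(kb)}}.$$
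Both $\Lambda$ and $N/n$ give each cell mass $1/K$. For an interval $J\subseteq I_k$, (8) gives
$$\Big|\Lambda(J)-\frac{N(J)}n\Big|\le\frac\eta{8K}+\eta|I_k|+\Big(\frac1K-(1-\eta)|I_k|\Big)\le\frac{3\eta}K.$$
An initial segment of $[0,1]$ consists of whole cells and at most one partial cell. Since $Q$ is nondecreasing and $\eta/K\ge1/n$, the distribution function of $\omega$ satisfies $|F_\omega-\hat F|\le\kappa$.

*After the floor.* The floor is independent of the value, so
$$\bar F=F_\omega\cdot\frac{\hat F}{\min\{1,\hat F+\kappa\}}.$$
This is at most $\hat F$, and at least $\hat F(\hat F-\kappa)/(\hat F+\kappa)\ge\hat F-2\kappa$. Finally,
$$\Pr(\xi>x)\le\frac\kappa{\hat F(x)+\kappa}\le\min\Big\{1,\frac\kappa{F_\omega(x)}\Big\}.$$
If $X\sim\omega$, then $F_\omega(X)$ stochastically dominates a uniform variable. Since $\omega\ge(1-\eta)\mu$ and $\kappa\ge1/n$,
$$\Pr(\text{kept},\ v<\xi)\le\Pr(X<\xi)\le\int_0^1\min\{1,\kappa/x\}\,dx\le2\kappa\ell.\qquad∎$$

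## B Proof of Lemma 4

Let $P=\mathbb E_{\hat D}\sum_jv_j+\sqrt{m\ln m}$. Take an optimal mechanism for $\hat D$. List the allocation–price pairs $(q,r)$ that it uses on the support, together with $(0,0)$, and delete those with $r>P$. Buyers choose from this menu, breaking ties toward higher prices.

Only types whose total value exceeds $P$ can have lost their choice, and they have probability at most $m^{-2}$. The deletion therefore costs at most $1/m$ in revenue.

Define the *gap* of an entry as $g(r)=P+1-r\in[1,P+1]$. Let $M$ offer each entry at the price
$$r-t\ln\frac{P+1}{g(r)}.$$
Each discount is $O(t\ln m)$, and the normalization of Section 2 can only raise payments.

Let $U_0(v)$ and $U_t(v)$ be the buyer's utilities before and after discounting, and let $g_0(v)$ and $g_t(v)$ be the gaps of the chosen entries. Comparing the two choices gives
$$t\ln\frac{P+1}{g_0}\le U_t-U_0\le t\ln\frac{P+1}{g_t}.$$
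Thus the function $h=(P+1)\exp(-(U_t-U_0)/t)$ satisfies $g_t\le h\le g_0$.

Both utilities are nondecreasing and $1$-Lipschitz in each coordinate, so $\ln h$ is $(1/t)$-Lipschitz in each coordinate. Fix all coordinates but one, and let $h_{\min}$ be the minimum of $h$ along that line. Since $t\ge1$, the function $h$ is $(eh_{\min}/t)$-Lipschitz there. Replacing one marginal of $\hat D$ by that of $\nu$ therefore multiplies the expectation of $h$ by at most $1+e\Delta/(mt)$, whatever the other marginals are.

Replacing all $m$ marginals and using $\Delta\le t$, we get
$$\mathbb E_\nu\,g_t\le\mathbb E_\nu\,h\le(1+15\Delta/t)\,\mathbb E_{\hat D}\,g_0.$$
By Lemma 1,
$$\mathbb E_{\hat D}\,g_0\le B_m+S^*(\hat D)+1/m\le3B_m.$$
The revenue of $M$ on $\nu$ is thus at least the optimal revenue on $\hat D$, minus $O(t\ln m+\Delta B_m/t)$. The expected total values under $\nu$ and $\hat D$ differ by at most $\Delta\le t$, which completes the proof. ∎

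## C Proof of Lemma 5

*(i)* Draw $v$ uniformly subject to $H=k$, and choose $i$ uniformly among its coordinates equal to $2$. Let $x_k=\mathbb E\,q_i(v)\in[0,1]$. Raising $v_i$ to $3$ produces a uniform point with $H=k+1$, so (1) gives
$$\mathbb E[u\mid H=k+1]-\mathbb E[u\mid H=k]\ge x_k.$$
Since $u\ge0$, it follows that $\mathbb Eu\ge\sum_kx_kT_k$. Also $\mathbb E\sum_iv_i(1-q_i)\ge\sum_k(1-x_k)c_k$. Minimizing over each $x_k$ proves the claim.

*(ii)* Let
$$r_k=\frac{c_k}{T_k}=2(k+1)\,\frac{\Pr(H=k+1)}{\Pr(H\ge k+1)}.$$
The binomial distribution is log-concave, so its hazard rate is nondecreasing and $r_k$ is increasing. Moreover $r_0=o(1)$ and $r_{\lfloor m/2\rfloor}=\Theta(\sqrt m)$.

Consider the indices with $1/4\le r_k\le4$. They satisfy $k<m/2$ and $T_k\ge1/2$, and hence $\Pr(H=k)=\Theta(1/m)$. Stirling's formula then gives $m/2-k=\Theta(\sqrt{m\ln m})$. On this range,
$$\frac{c_{k+1}}{c_k}=\frac{m-1-k}{k+1}=1+\Theta(1/L),\qquad\frac{T_k}{T_{k+1}}=1+O(1/m),$$
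so $r_{k+1}-r_k=\Theta(1/L)$. Furthermore,
$$\frac{c_{k+1}-2c_k+c_{k-1}}{c_k}=\frac{(m-2k-1)^2-(m+1)}{(k+1)(m-k)}>0.$$
The sequence $T_k$ is concave and decreasing on the same range. Thus $c_k$ and $1/T_k$ are both positive, increasing and convex there, and so is their product $r_k$.

Interpolate $r$ linearly. Define $\tau$ on $[-\frac12,\frac12]$ by $r(\tau(y))=1-y$, and extend it affinely with its end slopes. Then $\tau$ is concave with slopes in $[-CL,-cL]$, and $0\le\tau(y)\le m/2$ for $|y|\le1/2$.

Since $\mathbb E(H-\tau(y))_+\le1+\sum_{k\ge\tau(y)}T_k$, the expression to be bounded is at most
$$\frac32+\sum_{k\ge\tau(y)}(1-z)T_k+\sum_{k<\tau(y)}c_k.$$
The term with index $k$ equals $\min\{(1-z)T_k,c_k\}$ unless $r_k$ lies between $1-y$ and $1-z$. There are at most $1+CL|y-z|$ such indices, and each exceeds the minimum by at most $|y-z|\le1$. The total is therefore at most $\Phi(1-z)+3+CL(y-z)^2$. ∎
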